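# Mixed Equilibria of Linear Peak-Load-Pricing Games: Tractable for Two Firms, PPAD-Complete for Three with Distinct Capacity Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Games in which firms first build capacity and then compete à la Cournot in several demand scenarios are a standard model of electricity and gas markets. With asymmetric firms, they may have no pure Nash equilibrium. We study their mixed equilibria, which always exist, for linear demand and constant unit costs. If at most one firm pays more than the lowest unit cost of capacity, as in every duopoly, we compute the set of all mixed equilibria exactly in polynomial time. At most one firm randomizes, and two capacities suffice. Our main result shows that a third firm changes the picture. For every fixed number of at least three firms and all fixed positive rational costs with pairwise distinct capacity costs, computing a mixed equilibrium to inverse polynomial accuracy is PPAD-complete. Only the demand scenarios vary from game to game. We show that they can be chosen so that every equilibrium approximately solves a prescribed bimatrix game.

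## 1. Introduction

This paper studies the two-level multi-leader multi-follower game (MLFG) of strategic peak-load pricing. Firms choose capacities, observe them, and then play a capacity-constrained Cournot game in each of finitely many demand scenarios. Grimm, Nowak, Schewe, Schmidt, Schwartz, and Zöttl [10] developed an algorithm that lists all pure Nash equilibria of this game, and they showed that the list can be empty. The model then makes an equilibrium prediction only in mixed strategies. We ask whether this prediction can be computed.

For linear demand, constant unit costs, and pairwise distinct capacity costs, we answer the question for every number of firms. Two firms can be handled exactly in polynomial time. For three or more firms, the problem is PPAD-complete at inverse polynomial accuracy, and hence as hard as solving an arbitrary bimatrix game. This holds for each fixed cost structure of this kind, including those arbitrarily close to the symmetric one. The results relate to the literature on MLFGs, on peak-load pricing, and on equilibrium computation, which we discuss in turn.

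It is well known that MLFGs can fail to have pure equilibria [19]. Work on electricity markets therefore often uses local equilibria or stationary points [14]. Carvalho et al. [5] consider mixed equilibria of games among leaders who solve linear bilevel problems, and they prove that deciding existence is $\Sigma_2^p$-hard. Their reduction uses high-dimensional decisions and freely designed constraints. In our setting each leader chooses a single number, and existence is guaranteed.

The theory of peak-load pricing goes back to [3, 20]. Strategic capacity choice before Cournot competition is analyzed for symmetric firms in [8, 12], and with conjectural variations in [21]. The closest works are [10] and [18]. Murphy and Smeers [18] show that their asymmetric duopoly has at most one pure equilibrium. The algorithm in [10] covers any number of firms and more general capacity costs than ours. For a fixed number of firms, it examines polynomially many candidates. Both papers concern pure strategies. Mixed equilibria caused by nonconcave kinks are known from other markets. They arise under transmission constraints [4], and under import quotas [16], where one duopolist randomizes between two actions and the other does not.

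Computing a Nash equilibrium of a finite game is PPAD-complete [6, 7]. Hajiaghayi and Mahdavi [13] prove PPAD-hardness for single-level Cournot competition on networks with nonlinear demand. Like us, they realize an auxiliary game by small deviations from a base point, but their numbers of firms and markets grow with the instance. Our proofs also use two known ideas. One is the decomposition of a bimatrix game into a common-interest game and a zero-sum game; see, e.g., [15]. The other is the monotonicity of Cournot best responses when they are expressed in terms of total output [1].

The model also describes booking and nomination in the European entry-exit gas market [10, 11], where the capacity cost is the booking tariff. Our results imply that a uniform per-unit tariff yields a unique equilibrium, which is pure. Three suppliers with three different tariffs already yield a PPAD-complete problem.

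Section 2 states the model and the main theorem. Section 3 derives the marginal payoffs from the lower level. Section 4 analyzes mixed equilibria and solves the tractable case, and Section 5 presents the reduction. Section 6 contains two examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Model Description and Main Proof Idea

We write $s^+=\max\{s,0\}$. The right and left derivatives with respect to the variable of firm $n$ are denoted by $\partial_n^+$ and $\partial_n^-$. Appendix A lists the main symbols.

There are $N\ge2$ firms. Firm $n$ has unit production cost $c_n>0$ and unit capacity cost $k_n>0$. Scenario $t=1,\dots,T$ has weight $w_t>0$ and inverse demand $\theta_t-bQ$, where $\theta_t,b>0$. After rescaling quantities, we may assume $b=1$. Given capacities $x\ge0$, firm $n$ solves

$$\max_{q_{n,t}}\ \Big(\theta_t-\sum_{m=1}^Nq_{m,t}-c_n\Big)q_{n,t}\quad\text{s.t.}\quad 0\le q_{n,t}\le x_n$$

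in scenario $t$. This game has a unique equilibrium [17], with price $\hat P_t(x)$ and profits $\hat\phi_{n,t}(x)$. On the upper level, firm $n$ maximizes

$$\pi_n(x)=\sum_{t=1}^Tw_t\hat\phi_{n,t}(x)-k_nx_n .$$

We call this game $\Gamma$. It is the game of [10] with constant unit costs of capacity.

A *mixed strategy* $\mu_n$ is a probability measure on $[0,\infty)$ with bounded support. Firms randomize independently, and the realized capacities are observed before the lower level is played. Payoffs are continuous, and capacities above $\max_t\theta_t$ are strictly dominated. A mixed equilibrium thus exists by Glicksberg's theorem for continuous games on compact strategy sets [9].

A profile is an *$\varepsilon$-equilibrium* if no firm can raise its expected payoff by more than $\varepsilon$. It is *$\varepsilon$-well-supported* if every point in the support of every firm is a best response up to $\varepsilon$. We measure accuracy relative to

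$$\Pi:=\sum_{t=1}^Tw_t\theta_t^2,$$

which bounds each firm's operating profit.

For fixed $N$ and fixed rational costs $c,k$, we consider the following problem.

> $\mathrm{EQ}(c,k)$: Given rational scenarios $(\theta_t,w_t)_{t=1}^T$ and a positive integer $1/\varepsilon$ in unary, find a finitely supported rational $\varepsilon\Pi$-equilibrium of $\Gamma$.

**Theorem 2.1.** *Fix positive rational costs such that $k_1,\dots,k_N$ are pairwise distinct.*

*(a) If $N=2$, then $\mathrm{EQ}(c,k)$ is solvable in polynomial time.*

*(b) If $N\ge3$, then $\mathrm{EQ}(c,k)$ is PPAD-complete.*

Both parts follow from more general statements, Theorems 4.2 and 5.1. Their proofs rest on three observations.

- The firms with the lowest capacity cost never randomize. If only one other firm remains, the equilibrium problem has a single unknown.
- Suppose that three firms reach capacity in the order $1,2,3$ as demand grows. Scenarios near the demand level at which firm 3 reaches capacity affect firms 1 and 2 in the same way. Scenarios near the corresponding level of firm 2 affect them in opposite ways.
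- Scenarios of small weight can therefore supply both the common-interest part and the zero-sum part of any bimatrix game.

## 3. Analysis of the Lower Level

Let $y_n:=c_n+x_n$, the price at which firm $n$ reaches its capacity. The optimality conditions of the lower level state that firm $n$ produces $\min\{(P-c_n)^+,x_n\}$ at the price $P$. Hence $\hat P_t(x)$ is the unique solution of

$$P+\sum_{m=1}^N\min\{(P-c_m)^+,x_m\}=\theta_t. \tag{1}$$

Part (b) of the next lemma is the first-order content of [10, Lemma B.1]. Appendix B contains the proofs for this section.

**Lemma 3.1.** *(a) We have $\theta_t/(N+1)\le\hat P_t\le\theta_t$, and $\hat P_t$ is nonincreasing in each $x_m$. The profit $\hat\phi_{n,t}$ lies in $[0,\theta_t^2]$, is $\theta_t$-Lipschitz in each $x_m$, and is constant in $x_m$ for $x_m\ge\theta_t$.*

*(b) Let $u^+=|\{m\ne n:c_m<\hat P_t\le y_m\}|$ and $u^-=|\{m\ne n:c_m\le\hat P_t<y_m\}|$. Then*

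$$\partial_n^\pm\hat\phi_{n,t}=\hat P_t-c_n-\frac{x_n}{u^\pm+1}. \tag{2}$$

*This formula applies to the right derivative if $\hat P_t>y_n$, and to the left derivative if $\hat P_t\ge y_n$. Otherwise the respective derivative is zero.*

Define the *scarcity rent* of firm $n$ by

$$R_n(x):=\sum_tw_t(\hat P_t(x)-y_n)^+.$$

Lemma 3.1 immediately gives three properties.

- **(R1)** $\partial_n^\pm\pi_n\ge R_n-k_n$.
- **(R2)** Equality holds in (R1) if $y_n\ge y_m$ for all $m$ with $x_m>0$.
- **(R3)** $R_n$ is continuous and nonincreasing in $x_n$, and it is strictly decreasing where it is positive.

By dominated convergence, these properties carry over to expectations over the rivals' capacities. We write $\bar R_n(x_n)$ for the expected rent. Demand is summarized by the functions

$$G(z):=\sum_tw_t(\theta_t-z)^+,\qquad W(z):=\sum_{t:\,\theta_t>z}w_t .$$

**Lemma 3.2.** *Suppose that $x_n=0$ for $n\ge4$, that $y_1<y_2<y_3$, and that all prices exceed all $c_n$. With $C=c_1+c_2+c_3$, put*

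$$z_1=4y_1-C,\qquad z_2=y_1+3y_2-C,\qquad z_3=y_1+y_2+2y_3-C .$$

*Then $\hat P_t>y_m$ holds for $m\le3$ if and only if $\theta_t>z_m$. Moreover,*

$$\begin{aligned}
\partial_1^+\pi_1&=\tfrac13G(z_1)+\tfrac16G(z_2)+\tfrac12G(z_3)+\tfrac{x_1}6\big[4W(z_1)-W(z_2)-3W(z_3)\big]-k_1,\\
\partial_2^+\pi_2&=\tfrac12G(z_2)+\tfrac12G(z_3)+\tfrac{x_2}6\big[3W(z_2)-3W(z_3)\big]-k_2,\\
\partial_3^+\pi_3&=G(z_3)-k_3 .
\end{aligned}\tag{3}$$

In the first two lines, $W(z_3)$ appears with the same sign and $W(z_2)$ with opposite signs. Section 5 builds on this.

## 4. Analysis of the Upper Level

Our first result holds for any number of firms and arbitrary positive unit costs. The proofs for this section are in Appendix C.

**Theorem 4.1.** *Let $\mu$ be a mixed equilibrium, let $\underline k=\min_nk_n$, and let $\bar y$ be the unique solution of*

$$\mathbb E_\mu\sum_tw_t(\hat P_t-\bar y)^+=\underline k .$$

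*Then $x_n\le(\bar y-c_n)^+$ holds almost surely for every firm, with equality if $k_n=\underline k$.*

The firms with the cheapest capacity are thus described by one number. Suppose now that all firms except possibly firm 1 are of this kind. For $y\in\mathbb R$, define

$$x_{-1}(y):=\big((y-c_n)^+\big)_{n\ge2},\qquad H(y):=y+\sum_{n\ge2}(y-c_n)^+,$$

and let $\mathrm{BR}(y)$ be the set of best responses of firm 1 to $x_{-1}(y)$.

**Theorem 4.2.** *Suppose that $k_1\ge k_2=\dots=k_N=\underline k$.*

*(a) There is exactly one number $y^*$ for which some probability measure $\mu_1$ on $\mathrm{BR}(y^*)$ satisfies*

$$\int G\big(x_1+H(y^*)\big)\,d\mu_1(x_1)=\underline k. \tag{4}$$

*The mixed equilibria are exactly the profiles $(\mu_1,x_{-1}(y^*))$ with such a measure $\mu_1$.*

*(b) The set $\mathrm{BR}(y^*)$ has $O(NT)$ elements. The equilibria form a polytope, at each vertex of which firm 1 uses at most two capacities. At most one equilibrium is pure.*

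*(c) For rational data, $y^*$ and $\mathrm{BR}(y^*)$ can be computed exactly, as algebraic numbers, in polynomial time. Here $N$ and the costs may be part of the input.*

After relabeling, this theorem covers every duopoly. Rounding a vertex of the polytope to rational numbers proves Theorem 2.1(a). If all $k_n$ are equal, Theorems 4.1 and 4.2 together show that there is exactly one mixed equilibrium and that it is pure.

## 5. Derivation of the Reduction and Proof of Correctness

Throughout this section, we fix $N\ge3$ and positive rational costs with

$$k_3<k_2<k_1<k_n\quad\text{for all }n\ge4. \tag{5}$$

Pairwise distinct capacity costs satisfy (5) after relabeling.

**Theorem 5.1.** *Assume (5). Given rational matrices $A,B\in[0,1]^{d\times d}$ with $d\ge3$ and a positive integer $1/\eta$ in unary, one can compute in polynomial time*

- *scenarios $(\theta_t,w_t)_{t=1}^T$ and an integer $1/\varepsilon$, with $T$ and $1/\varepsilon$ polynomial in $d/\eta$, and*
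- *for each of the firms 1 and 2, a step function assigning a label in $\{1,\dots,d\}$ to every capacity,*

*such that the following holds. In every $\varepsilon\Pi$-equilibrium of $\Gamma$, the distributions of the two labels form an $\eta$-equilibrium of the bimatrix game $(A,B)$. The intercepts and the total weight are bounded in terms of the costs alone, and all prices exceed all $c_n$ for every $x\ge0$.*

The last property is Assumption 4.1 of [10], so the hard instances lie in the class treated there. We first encode $(A,B)$ in an auxiliary game and then realize that game by demand scenarios. The lemmas are proved in Appendix D.

### 5.1. An auxiliary game

Add 1 to all entries of $A$ and $B$, so that they lie in $[1,2]$. For a rational $\rho\in(0,10^{-3}]$, put

$$D=d+1,\qquad h=\frac1{36d},\qquad\delta=\frac{\rho^2}{d^2}.$$

With $\psi(s)=((1-s^2)^+)^2$, define

$$\sigma_j(s)=\psi(s/h-2j)+\psi(s/h+2j),\qquad j=1,\dots,d .$$

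Each $\sigma_j$ consists of two bumps of height one, centered at $\pm2jh$. The bumps do not overlap, and they vanish for $|s|\ge1/12$. Let $I=\{-d,\dots,d\}$ and $\bar\imath=\max\{|i|,1\}$. The zero-sum and common-interest parts of $(A,B)$ are stored in

$$\tilde f(s)=\sum_{i\in I}\sum_{j=1}^d\frac{A_{\bar\imath j}-B_{\bar\imath j}}2\,\sigma_j\Big(\frac{s-i}3\Big),\qquad
\tilde g(s)=\sum_{i\in I}\sum_{j=1}^d\frac{A_{\bar\imath j}+B_{\bar\imath j}}2\,\sigma_j(s-i).$$

Both functions are bounded by 2 in absolute value. Their derivatives are bounded by $4/h$ and are $16/h^2$-Lipschitz.

Positive scenario weights can only generate convex functions, so we add a convex background. Let $\Lambda(s)=\max_{i\in\mathbb Z}(is-i^2/2)$. This function is convex, its slopes at $s$ differ from $s$ by at most $1/2$, and it vanishes on $[-1/2,1/2]$. Moreover,

$$\Lambda(s)\ge(|s|-\tfrac12)^+,\qquad\Lambda(i+s)=\tfrac12i^2+is+\Lambda(s)\quad\text{for }i\in\mathbb Z. \tag{6}$$

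On $[-6D,6D]$, define

$$f(s)=\tfrac19s^2+\tfrac{34}9\Lambda(s)+\delta\tilde f(s),\qquad g(s)=s^2+\delta\tilde g(s).$$

Since $16\delta/h^2<0.03$, the functions $f$ and $g(s)-s^2/2$ are convex. The one-sided derivatives of $f$ and $g$ satisfy

$$|f'(s)-4s|\le2,\qquad|g'(s)-2s|\le1. \tag{7}$$

Finally, let $e$ interpolate the values $e(i)=3i^2$, $i\in I$, linearly and continue with slopes $\pm40D$ outside $[-d,d]$. This function is convex as well.

The auxiliary game $V$ has three players, who choose $\xi\in\Xi:=[-D,D]^2\times[-2D,2D]$. With $\zeta_2=\xi_1+3\xi_2$ and $\zeta_3=\xi_1+\xi_2+2\xi_3$, their payoffs are

$$v_1=-e(\xi_1)+f(\zeta_2)+g(\zeta_3),\qquad v_2=-f(\zeta_2)+g(\zeta_3),\qquad v_3=-\zeta_3^2. \tag{8}$$

The labels of $\xi_1$ and $\xi_2$ are the elements of $\{1,\dots,d\}$ closest to $|\xi_1|$ and to $|\xi_2|/(2h)$, respectively. Ties are broken downward.

**Lemma 5.2.** *There are absolute constants $\rho_0,C_0>0$ with the following property. If $\rho\le\rho_0$, the label distributions of every $(\delta^2/d^3)$-well-supported profile of $V$ form a $C_0\rho$-equilibrium of $(A,B)$.*

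The background is much larger than the encoded game. On the relevant strategies, however, it acts only through the means of the $\xi_n$, and it forces these means to be nearly zero. Every label is available with both signs, so a player can change its label while keeping its mean.

### 5.2. The demand scenarios

Let $K$ be a large integer depending only on the costs, and let $\lambda$ be the reciprocal of a large integer. We use the base point $x^*=(K,K^2,K^3,0,\dots,0)$ and the coordinates

$$x_n=K^n+\lambda^2\xi_n,\qquad n=1,2,3. \tag{9}$$

Let $z_m^*$ be the value of $z_m$ at $x^*$. Then

$$z_1=z_1^*+4\lambda^2\xi_1,\qquad z_2=z_2^*+\lambda^2\zeta_2,\qquad z_3=z_3^*+\lambda^2\zeta_3 .$$

Let $\hat f,\hat g$ be the linear interpolants of $f,g$ on the grid $\lambda\mathbb Z\cap[-6D,6D]$, continued to $\mathbb R$ without further kinks. They are convex and differ from $f,g$ by $O(d\lambda)$ on $[-6D,6D]$. Define $\hat v_1,\hat v_2$ by (8) with $\hat f,\hat g$ in place of $f,g$.

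For every kink $s$ of $e$, $\hat f$, or $\hat g$, with slope increase $J>0$, we create one *light* scenario.

| Kink of | Intercept | Weight |
|---|---|---|
| $e$ | $z_1^*+4\lambda^2s$ | $\lambda J/4$ |
| $\hat f$ | $z_2^*+\lambda^2s$ | $\lambda J$ |
| $\hat g$ | $z_3^*+\lambda^2s$ | $\lambda J/3$ |

There are $O(d/\lambda)$ light scenarios, and their total weight is at most $80D\lambda$.

Three *heavy* scenarios $t=1,2,3$ keep all equilibria near $x^*$. Let $20\gamma$ be the smallest of the numbers $k_3$, $k_2-k_3$, $k_1-k_2$, and $k_n-k_1$ for $n\ge4$. Put $\beta_t=\gamma K^{-t}$. Heavy scenario $t$ has weight $(4-t)\beta_t$, and its intercept $\Theta_t$ is supplied by the next lemma. Define

$$L_n(\xi)=\sum_{t=n}^3\beta_t\Big(\xi_n+\sum_{m\le t}\xi_m\Big),$$

and let $\mathcal Q$ be the set of all $x$ with $|x_n-K^n|\le K^n/2$ for $n\le3$ and $x_n=0$ for $n\ge4$.

**Lemma 5.3.** *Let $K$ be sufficiently large in terms of the costs, and let $d\lambda$ be sufficiently small in terms of the costs and $K$. One can compute rational intercepts $\Theta_t\in[20K^t,K^{t+1}/3]$ in polynomial time such that the following holds.*

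*(a) On $\mathcal Q$, with constants depending only on the costs and $K$,*

$$\begin{aligned}
\partial_n^+\pi_n&=\tfrac16K^n\lambda\,\partial_n^+\hat v_n(\xi)-\lambda^2L_n(\xi)+O(d\lambda^3\|\xi\|_\infty),\qquad n=1,2,\\
\partial_3^+\pi_3&=-\lambda^2L_3(\xi)+O(d\lambda^3\|\xi\|_\infty).
\end{aligned}\tag{10}$$

*Here $\pi_n$ is differentiated with respect to $x_n$, and $\hat v_n$ with respect to $\xi_n$.*

*(b) In every $\tau$-well-supported profile with $\tau\le1/K$, the supports satisfy $|x_n-K^n|\le K^n/2$ for $n\le3$ and $x_n\le\tau/\gamma$ for $n\ge4$.*

From now on, $K$ is fixed.

**Lemma 5.4.** *Let $d\lambda$ be sufficiently small. In every $\lambda^5$-well-supported profile of $\Gamma$, the strategies of firms 1, 2, and 3 are supported in $\Xi$ in the coordinates (9). They form an $O(d^3\lambda)$-well-supported profile of $V$.*

### 5.3. Correctness

*Proof of Theorem 5.1.* Choose $\rho$ as a sufficiently small constant multiple of $\eta$. Then choose $1/\lambda$ as a sufficiently large constant multiple of $d^{10}/\eta^4$, so that the tolerance in Lemma 5.4 is at most $\delta^2/d^3=\rho^4/d^7$. The intercepts and the total weight are bounded by constants, so $\Pi=O(1)$. Choose an integer $1/\varepsilon=O(\lambda^{-10})$ with $\varepsilon\le\lambda^{10}$ and $2N\sqrt\varepsilon\,\Pi\le\lambda^5$. Capacities are labeled through (9).

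All these data can be computed in polynomial time. Every intercept is at least $3K$. For large $K$, Lemma 3.1(a) thus shows that all prices exceed all $c_n$.

Let $\mu$ be an $\varepsilon\Pi$-equilibrium. By Markov's inequality, $\mu_n$ has mass at least $1-\sqrt\varepsilon$ on the closed set of best responses up to $\sqrt\varepsilon\,\Pi$. Condition each $\mu_n$ on this set. This changes the expected payoff of any fixed capacity by at most $(N-1)\sqrt\varepsilon\,\Pi$, so the new profile is $\lambda^5$-well-supported.

By Lemmas 5.4 and 5.2, its label distributions form a $C_0\rho$-equilibrium of $(A,B)$. The label distributions of $\mu$ differ from them by at most $\sqrt\varepsilon$ in total variation. Hence they form an $\eta$-equilibrium. ∎

*Proof of Theorem 2.1(b).* Computing a $(1/d)$-equilibrium of a $d\times d$ bimatrix game with entries in $[0,1]$ is PPAD-hard [6]. Theorem 5.1 with $\eta=1/d$ therefore gives hardness.

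For membership, collect for each $t$ the multiples of $\varepsilon\theta_t/2$ in $[0,\theta_t]$. Restrict firm $n$ to the points of this union that satisfy $k_nx_n\le\Pi$. Every best response in $\Gamma$ satisfies this inequality. By Lemma 3.1(a), rounding it down to the grid loses at most $\varepsilon\Pi/2$. An $\varepsilon\Pi/2$-equilibrium of the finite game thus solves $\mathrm{EQ}(c,k)$.

The finite game has polynomial size and payoffs in $[-\Pi,\Pi]$, and approximating an equilibrium of such a game is in PPAD [7]. Solutions of $\mathrm{EQ}(c,k)$ can be verified in polynomial time, since the expected payoffs are piecewise quadratic with polynomially many pieces. ∎

## 6. Examples

### 6.1. A duopoly without a pure equilibrium

Let $c=(1,1)$, $k=(130,20)$, $\theta=(91,101)$, and $w=(7,1)$. For $y=34$, we have $x_2=33$ and $H(y)=67$. The payoff of firm 1 is

$$\pi_1=\begin{cases}x_1(336-8x_1),&0\le x_1\le24,\\ x_1(252-\tfrac92x_1),&24\le x_1\le30,\end{cases}$$

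and it decreases for $x_1\ge30$. Hence $\mathrm{BR}(34)=\{21,28\}$, with payoff $3528$.

Since $G(88)=34$ and $G(95)=6$, Condition (4) holds exactly when both capacities have probability $1/2$. By Theorem 4.2, this is the only equilibrium of the game.

### 6.2. Three firms with arbitrarily large supports

Fix any costs satisfying (5). Let $A$ be the $d\times d$ identity matrix, let $B_{ij}=1-A_{ij}$, and let $\eta=1/(4d^2)$. Every $\eta$-equilibrium $(p,q)$ satisfies

$$\max_iq_i-\eta\le p^\top q\le\min_jp_j+\eta .$$

This gives $q_i\le1/d+2\eta$ and $p_j\ge1/d-2\eta$. Consequently, all entries of $p$ and $q$ are at most $2/d$.

Theorem 5.1 now yields a demand for which, in every equilibrium, neither firm 1 nor firm 2 chooses any single capacity with probability above $2/d$. In contrast to Theorem 4.2(b), the required support size cannot be bounded in terms of the costs and the number of firms.

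## 7. Conclusion

We have determined the complexity of mixed equilibria in strategic peak-load pricing with linear demand, constant unit costs, and pairwise distinct capacity costs. Duopolies can be solved completely. With three or more firms, the demand scenarios alone can encode any bimatrix game. Unless all problems in PPAD are solvable in polynomial time, the enumeration of pure equilibria in [10] therefore has no polynomial-time extension that always returns an equilibrium, even for three firms.

Our hardness result concerns inverse polynomial accuracy, and in the constructed instances the firms randomize over a narrow range of capacities. Cost structures with ties that satisfy neither (5) nor the assumption of Theorem 4.2 remain open. The smallest such case has three firms, two of which share the higher capacity cost.

## Appendix A. Notation

| Symbol | Description |
|---|---|
| $c_n$, $k_n$ | unit costs of production and of capacity |
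| $x_n$, $y_n$ | capacity, and the price at which it is reached |
| $R_n$, $\bar R_n$ | scarcity rent, and its expectation over the rivals |
| $G$, $W$ | weighted excess and total weight of the intercepts above a level |
| $z_m$ | intercept at which firm $m$ reaches capacity |
| $\xi_n$, $v_n$ | strategies and payoffs of the auxiliary game |
| $\delta$ | size of the encoded game within $V$ |
| $K$, $\lambda$ | scales of the heavy and of the light scenarios |

## Appendix B. Auxiliary Results for Section 3

*Proof of Lemma 3.1.* The left side of (1) is strictly increasing in $P$ and nondecreasing in each $x_m$. For $P\ge0$, it lies between $P$ and $(N+1)P$. This gives the bounds and the monotonicity. It also shows that a capacity $x_m\ge\theta_t$ never binds.

If $\hat P_t>y_n$, a small increase of $x_n$ leaves firm $n$ at capacity. By (1), the price falls at rate $1/(u^++1)$. If $\hat P_t\ge y_n$, a small decrease of $x_n$ raises the price at rate $1/(u^-+1)$. Differentiating $(\hat P_t-c_n)x_n$ gives (2). In the remaining cases, the lower-level equilibrium does not change.

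The derivatives in (2) lie in $[0,\theta_t]$. A rival's capacity moves the price at rate at most 1, and at rate at most $1/2$ while firm $n$ produces strictly between its bounds. The profit is $(\hat P_t-c_n)^2$ in the latter case. Otherwise it is $0$, or it is $(\hat P_t-c_n)x_n$ with $x_n\le\theta_t$. The Lipschitz bound follows. ∎

*Proof of Lemma 3.2.* Equation (1) becomes $P+\sum_{m\le3}\min\{P,y_m\}-C=\theta_t$. Its solution is piecewise linear in $\theta_t$. It takes the values $y_1,y_2,y_3$ at the breakpoints $z_1,z_2,z_3$, and its successive slopes are $\frac14,\frac13,\frac12,1$. This expresses $R_n$ as the $G$-terms in (3).

By (2), a scenario with $\theta_t>z_n$ contributes the further amount $w_tx_nu^+/(u^++1)$. The fraction $u^+/(u^++1)$ equals $\frac23$ for $\theta_t\in(z_1,z_2]$, equals $\frac12$ for $\theta_t\in(z_2,z_3]$, and vanishes above $z_3$. This gives the $W$-terms. ∎

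## Appendix C. Auxiliary Results for Section 4

*Proof of Theorem 4.1.* The function $y\mapsto\mathbb E\sum_tw_t(\hat P_t-y)^+$ is continuous, has range $[0,\infty)$, and is strictly decreasing where it is positive. Thus $\bar y$ is well defined. Every support point is a best response, so (R1) gives

$$\bar R_n(x_n)\le k_n\quad\text{on the support of }\mu_n. \tag{11}$$

The claimed inequality is trivial if all capacities vanish. Otherwise, let $y^{\max}$ be the largest value of $c_m+x_m$ over all firms $m$ and all positive support points $x_m$. Fix a pair $m,x_m$ attaining it.

The left derivative of the expected payoff at $x_m$ is nonnegative. By (R2) and (11), we obtain $\bar R_m(x_m)=k_m$. By (R3) and (11), firm $m$ has no smaller support point. Therefore

$$\mathbb E\sum_tw_t(\hat P_t-y^{\max})^+=k_m\ge\underline k,$$

which gives $y^{\max}\le\bar y$ and proves the inequality.

For the equality, we only need to consider a firm with $k_n=\underline k$ and $c_n<\bar y$. For this firm, $y_n\le\bar y$ almost surely. Hence

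$$\underline k\ge\mathbb E\,\bar R_n(x_n)=\mathbb E\sum_tw_t(\hat P_t-y_n)^+\ge\mathbb E\sum_tw_t(\hat P_t-\bar y)^+=\underline k .$$

With (11), this yields $\bar R_n(x_n)=\underline k$ almost surely. By (R3), $x_n$ is almost surely constant. The uniqueness of $\bar y$ now gives $y_n=\bar y$. ∎

**Lemma C.1.** *If $y<y'$, $x_1\in\mathrm{BR}(y)$, and $x_1'\in\mathrm{BR}(y')$, then $x_1+H(y)<x_1'+H(y')$.*

*Proof.* Put $\Delta=H(y')-H(y)>0$, and write $(s;y)$ for the profile $(s,x_{-1}(y))$. We claim that, for $s\ge\Delta$,

$$\partial_1^+\hat\phi_{1,t}(s-\Delta;y')\ge\partial_1^-\hat\phi_{1,t}(s;y), \tag{12}$$

with strict inequality if the right side is positive.

Both sides are nonnegative, so assume that the right side is positive. The price $P$ at $(s;y)$ then satisfies $P\ge c_1+s$, and (1) reads

$$H(\min\{P,y\})+(P-y)^+=\theta_t-s .$$

Let $P'$ solve the same equation with $y'$ and $s-\Delta$ in place of $y$ and $s$.

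- If $P\ge y$, then $P'=P+y'-y$, and $u^-=0$ at $(s;y)$.
- If $P<y$, then $H(P')=H(P)+\Delta$ and $P<P'<y'$. Every rival with $c_n\le P$ therefore satisfies $c_n<P'<y'$.

In both cases, $P'>P>c_1+s-\Delta$, so $P'$ is the price at $(s-\Delta;y')$. Moreover, $u^+$ at that profile is at least $u^-$ at $(s;y)$. Formula (2) now proves the claim.

Suppose that $x_1\ge x_1'+\Delta$. Integrating (12) over $s\in[x_1'+\Delta,x_1]$ gives

$$\pi_1(x_1-\Delta;y')-\pi_1(x_1';y')\ge\pi_1(x_1;y)-\pi_1(x_1'+\Delta;y)\ge0 .$$

Thus $x_1-\Delta\in\mathrm{BR}(y')$. However, $\partial_1^-\pi_1(x_1;y)\ge0$ and $k_1>0$ imply that (12) is strict at $s=x_1$ for some $t$. Then $\partial_1^+\pi_1(x_1-\Delta;y')>0$, a contradiction. ∎

*Proof of Theorem 4.2.* If $r\ge y_m$ for all firms with $x_m>0$, then (1) gives

$$\sum_tw_t(\hat P_t-r)^+=G\Big(r+\sum_mx_m\Big). \tag{13}$$

(a) By Theorem 4.1 and (13), every equilibrium has the stated form with $y=\bar y$ in place of $y^*$. In particular, a number with property (4) exists.

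Suppose that two numbers $y<y'$ have this property. Then there are $x_1\in\mathrm{BR}(y)$ and $x_1'\in\mathrm{BR}(y')$ with

$$G(x_1+H(y))\le\underline k\le G(x_1'+H(y')).$$

Since $G$ is strictly decreasing where it is positive, this contradicts Lemma C.1.

It remains to show that every $\mu_1$ satisfying (4) gives an equilibrium. We first claim that $x_1\le(y^*-c_1)^+$ for all $x_1\in\mathrm{BR}(y^*)$. Otherwise, some best response has $x_1>0$ and $y_1>y^*$, and (R2) gives $R_1=k_1$ there. By (R1) and (R3), no best response is smaller. By (R2) and (R3), none is larger. Equations (4) and (13) then yield

$$\underline k=G(x_1+H(y^*))>G(x_1+H(y^*)+y_1-y^*)=k_1,$$

a contradiction.

Hence (13) applies with $r=y^*$, and $\mathbb E\sum_tw_t(\hat P_t-y^*)^+=\underline k$. For $n\ge2$, we thus have $\bar R_n\le\underline k$ at the capacity $(y^*-c_n)^+$, with equality if this capacity is positive. Above this capacity, the expected payoff is nonincreasing by (R2) and (R3). Below it, the expected payoff is nondecreasing by (R1) and (R3). So every firm plays a best response.

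(b) For fixed $y$, each price is monotone in $x_1$. The map $x_1\mapsto\pi_1(x_1;y)$ therefore has $O(NT)$ pieces. Each piece is a strictly concave quadratic or has slope $-k_1$, so it contains at most one maximizer.

The equilibria form the intersection of a simplex with the hyperplane (4). Each vertex of this intersection has at most two positive coordinates. Finally, the equation $G(x_1+H(y^*))=\underline k$ has at most one solution, so at most one equilibrium is pure.

(c) Fix $t$, the position of $y$ among the $c_n$, and the position of $\hat P_t$ relative to the $c_n$, to $y$, and to $y_1$. There are $O(N^2)$ such cases. In each of them, (1) is linear in $(P,x_1,y)$, and the case corresponds to a polygon in the $(x_1,y)$-plane. We thus obtain an arrangement of polynomially many rational lines on whose cells $\pi_1(x_1;y)$ is quadratic and $G(x_1+H(y))$ is affine.

The number $y^*$ is the unique solution $y$ of

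$$\exists\,s_1,s_2\ge0\ \ \forall\,s\ge0:\quad\min_{i=1,2}\pi_1(s_i;y)\ge\pi_1(s;y),\qquad G(s_1+H(y))\ge\underline k\ge G(s_2+H(y)).$$

This formula has polynomial size, four real variables, and polynomials of degree at most two. The set $\mathrm{BR}(y^*)$ is defined by a formula of the same kind with a fixed number of variables. For a fixed number of variables, cylindrical algebraic decomposition computes the solution sets of such formulas in polynomial time [2, Chapter 11]. ∎

## Appendix D. Auxiliary Results for Section 5

For the payoff of a player, the symbol $\simeq$ denotes equality up to a term that does not depend on that player's own variable.

### D.1. Proof of Lemma 5.2

All constants in this proof are absolute. Put $\nu=\delta^2/d^3$.

*Step 1: Player 1 uses integers.* On each interval $[i,i+1]\subseteq[-d,d]$, the function $e$ is affine. Hence $v_1-\xi_1^2/2$ is convex in $\xi_1$ there. For $0\le s\le1$, the point $i+s$ thus earns at least $s(1-s)/2$ less in expectation than the better endpoint. Outside $[-d,d]$, (7) shows that the payoff falls at rate at least 1 as $|\xi_1|$ grows.

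Every support point of player 1 is therefore within $4\nu$ of $I$. Round it to $I$, which does not change its label. All payoffs are $O(d)$-Lipschitz on $\Xi$. The rounded profile is thus a $\nu'$-equilibrium with $\nu'=O(d\nu)=O(\delta^2/d^2)$. We work with this profile from now on.

*Step 2: The means are small.* For $\xi_1=i\in I$, identity (6) gives

$$f(\zeta_2)=2i^2+12i\xi_2+\xi_2^2+\tfrac{34}9\Lambda(3\xi_2)+\delta\tilde f(\zeta_2).$$

Put $\tilde v_1=\tilde g(\zeta_3)+\tilde f(\zeta_2)$ and $\tilde v_2=\tilde g(\zeta_3)-\tilde f(\zeta_2)$. Substitution into (8) yields

$$\begin{aligned}
v_1&\simeq\xi_1(14\xi_2+4\xi_3)+\delta\tilde v_1,\\
v_2&\simeq\xi_2(4\xi_3-10\xi_1)-\tfrac{34}9\Lambda(3\xi_2)+\delta\tilde v_2 .
\end{aligned}\tag{14}$$

Let $m_n=\mathbb E\xi_n$. By independence, the gain of player 3 from switching to a best response equals

$$\mathbb E(2\xi_3+m_1+m_2)^2\le\nu'. \tag{15}$$

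Neither player 1 nor player 2 gains more than $\nu'$ by choosing 0. Adding these two conditions and using $|\tilde v_n|\le4$, we get

$$4m_1m_2+4m_3(m_1+m_2)-\tfrac{34}9\,\mathbb E\Lambda(3\xi_2)\ge-O(\delta).$$

By (15), $2m_3=-(m_1+m_2)+O(\delta/d)$. Since $|m_1+m_2|\le2D$, it follows that

$$2m_1^2+2m_2^2+\tfrac{34}9\,\mathbb E\Lambda(3\xi_2)=O(\delta).$$

Together with (6) and (15), this gives

$$|m_1|+|m_2|+\mathbb E|\xi_3|=O(\rho/d),\qquad\Pr(|\xi_2|>\tfrac14)=O(\delta). \tag{16}$$

For small $\rho_0$, we thus have $|m_1|\le1$ and $|m_2|\le2h$.

*Step 3: Decoding.* If $\xi_1=i\in I$, $|\xi_2|\le1/4$, and $\xi_3=0$, only the bumps with index $i$ contribute to $\tilde f$ and $\tilde g$. In this case,

$$\tilde v_1=\sum_jA_{\bar\imath j}\sigma_j(\xi_2),\qquad\tilde v_2=\sum_jB_{\bar\imath j}\sigma_j(\xi_2).$$

Let $p,q$ be the label distributions, and put $\tilde q_j=\mathbb E\sigma_j(\xi_2)\le q_j$. Since $\tilde g$ is $O(d)$-Lipschitz, (16) implies

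$$\mathbb E\tilde v_1=p^\top A\tilde q+O(\rho),\qquad\mathbb E\tilde v_2=p^\top B\tilde q+O(\rho).$$

The same estimate applies after each of the following deviations.

For $i\in\{1,\dots,d\}$, player 1 can use the lottery on $\{-i,i\}$ with mean $m_1$. For $j\in\{1,\dots,d\}$, player 2 can use the lottery on $\{-2jh,2jh\}$ with mean $m_2$. Neither deviation changes the expected bilinear terms in (14). The second one also removes the nonnegative penalty $\Lambda(3\xi_2)$. Dividing the equilibrium conditions by $\delta$, we obtain

$$(A\tilde q)_i\le p^\top A\tilde q+O(\rho),\qquad(p^\top B)_j\le p^\top B\tilde q+O(\rho)\qquad\text{for all }i,j. \tag{17}$$

Let $b^*=\max_j(p^\top B)_j\ge1$. The second inequality gives $b^*\le b^*\|\tilde q\|_1+O(\rho)$. Therefore $\|q-\tilde q\|_1=1-\|\tilde q\|_1=O(\rho)$, and (17) remains true with $q$ in place of $\tilde q$. ∎

### D.2. Proof of Lemma 5.3

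In terms of the form $O(K^j)$, the constants depend only on the costs. For large $K$, all prices exceed all $c_n$ by Lemma 3.1(a).

*(a)* On $\mathcal Q$, we have $y_1<y_2<y_3$ and $z_m\in[K^m/2,7K^m]$. These three intervals are disjoint, and the $m$th one contains the intercepts of the $m$th group of light scenarios.

Let $G^\circ,W^\circ$ be the functions $G,W$ formed from the light scenarios alone. With right derivatives, the construction gives

$$W^\circ(z_1)=\text{const}-\tfrac\lambda4e'(\xi_1),\qquad W^\circ(z_2)=\text{const}-\lambda\hat f'(\zeta_2),\qquad W^\circ(z_3)=\text{const}-\tfrac\lambda3\hat g'(\zeta_3)$$

on $\mathcal Q$. The light parts of the two brackets in (3) thus equal a constant plus $\lambda\partial_n^+\hat v_n$.

The function $G^\circ$ is $80D\lambda$-Lipschitz, and $0\le W^\circ\le80D\lambda$. In (3), we may therefore replace $G^\circ(z_m)$ by $G^\circ(z_m^*)$ and the factor $x_n$ by $K^n$, at an error of $O(d\lambda\|x-x^*\|_\infty)$. Hence the light scenarios contribute

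$$\kappa_n+\tfrac16K^n\lambda\,\partial_n^+\hat v_n+O(d\lambda^3\|\xi\|_\infty)$$

to $\partial_n^+\pi_n$, where the middle term is absent for $n=3$. The constants $\kappa_n$ are explicit rational numbers. If $d\lambda$ is small in terms of $K$, then $|\kappa_n|\le1/K$. Under the same condition, the light scenarios contribute between $0$ and $1/K$ to any marginal payoff at any $x\ge0$.

Write $\alpha_t=\beta_t\Theta_t$. If $\Theta_t\in[20K^t,K^{t+1}/3]$, then on $\mathcal Q$ firm $m\le3$ is at capacity in heavy scenario $t$ exactly when $m\le t$. By (1) and (2), the heavy scenarios then contribute

$$E_n(x)=\sum_{t=n}^3\Big[\alpha_t+\beta_t\Big(\sum_{t<m\le3}c_m-(4-t)c_n-x_n-\sum_{m\le t}x_m\Big)\Big].$$

Define $\alpha_3,\alpha_2,\alpha_1$ by the triangular linear system $E_n(x^*)+\kappa_n=k_n$. It implies

$$\alpha_n+\sum_{t=n+1}^3(\alpha_t-\gamma)=k_n+2\gamma+O(1/K),\qquad n=1,2,3. \tag{18}$$

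Thus $\alpha_3=k_3+2\gamma+O(1/K)$, and $\alpha_n=k_n-k_{n+1}+\gamma+O(1/K)$ for $n=1,2$. For large $K$, we obtain $20K^t\le\Theta_t=O(K^t)$, so the intercepts lie in the required intervals. Since $E_n(x)-E_n(x^*)=-\lambda^2L_n(\xi)$, formula (10) follows.

*(b)* We may assume $\tau/\gamma\le1$. Put $\Theta_0=0$ and $F_t=\{m:t<m\le3\}$. We prove the following statement for $t=3,2,1,0$.

> $(S_t)$: The support of each firm $m\in F_t$ lies within $O(K^{m-1})$ of $K^m$. All other supports lie in $[0,\Theta_t+\tau/\gamma]$.

Statement $(S_3)$ holds because the marginal payoff beyond $\Theta_3$ is $-k_n\le-\gamma$. Statement $(S_0)$ implies the claim.

Assume $(S_t)$ with $t\ge1$. Consider a firm $n\notin F_t$ with any capacity $x_n\le\Theta_t+1$, while its rivals stay in their supports. Each firm $m\in F_t$ has capacity above $\Theta_{m-1}$, so it is unconstrained in the heavy scenarios $s<m$. The heavy scenarios contribute to $\partial_n^+\pi_n$ as follows.

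- For $s>t$, the firms outside $F_s$ have total capacity $K^s+O(K^{s-1})$. If they all produce at capacity, the price is $(\Theta_s-K^s+O(K^{s-1}))/(4-s)\ge6K^s$. This exceeds their thresholds $y_m$, so it is the equilibrium price. By (2), the contribution is $\alpha_s-\gamma+O(1/K)$.
- For $s=t$, the price is at most $(\Theta_t+\sum_{m\in F_t}c_m-x_n)/(4-t)$ whenever firm $n$ is at capacity. Otherwise the contribution is zero. In both cases, it is at most $\alpha_t-\beta_tx_n+O(1/K)$.
- For $s<t$, the contribution is nonnegative, and it vanishes if $x_n\ge\Theta_{t-1}$.

With (18), we obtain

$$\partial_n^+\pi_n\le k_t-k_n+2\gamma-\gamma x_n/K^t+O(1/K)\qquad\text{for }x_n\ge\Theta_{t-1}.$$

If $n\ne t$, then $k_n\ge k_t+20\gamma$, and the right side is at most $-\gamma$. The support of firm $n$ thus lies in $[0,\Theta_{t-1}+\tau/\gamma]$. If $n=t$, the right side is at most $-\gamma$ for $x_t\ge4K^t$. The support of firm $t$ thus lies in $[0,4K^t+1]$.

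Under these improved bounds, the price in heavy scenario $t$ is at least $5K^t$. All firms outside $F_t$ are therefore at capacity, and this scenario contributes $\alpha_t-2\beta_tx_t+O(1/K)$ to $\partial_t^+\pi_t$. Hence

$$\partial_t^+\pi_t\ge2\gamma(1-x_t/K^t)-O(1/K)\qquad\text{on }[0,4K^t+1],$$

with equality up to $O(1/K)$ for $x_t\ge\Theta_{t-1}$.

There is thus a constant $C_1$, depending only on the costs, such that this derivative is at least $1/K$ below $K^t-C_1K^{t-1}$ and at most $-1/K$ above $K^t+C_1K^{t-1}$. Since $\tau\le1/K$, the support of firm $t$ lies within $C_1K^{t-1}+1$ of $K^t$. This proves $(S_{t-1})$. ∎

### D.3. Proof of Lemma 5.4

By Lemma 5.3(b), the firms $n\ge4$ have capacity $O(\lambda^5)$. Set these capacities to zero. By Lemma 3.1(a), this changes the payoffs of the other firms by $O(\lambda^5)$, uniformly. We obtain a profile supported in $\mathcal Q$ in which all support points of firms 1, 2, and 3 are best responses up to $O(\lambda^5)$.

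Let $M$ be the smallest number such that the supports lie in $[-M,M]^2\times[-2M,2M]$ in the coordinates $\xi$. Suppose that $M>D\ge4$. Some firm $n$ has a support point at an end of its interval. All bounds used below are symmetric under a change of sign, so assume that it is the upper end.

Let this firm lower $\xi_n$ by one. The resulting segment stays in $\mathcal Q$. Put $\omega_m=\sum_{t\ge m}\beta_t$, so that $\omega_1\ge\omega_2\ge K\omega_3$. Along the segment, and for all support points of the rivals, the bound corresponding to $n$ holds:

$$L_1\ge(\tfrac32\omega_1-\omega_2-2\omega_3)M,\qquad L_2\ge(\tfrac12\omega_2-2\omega_3)M,\qquad L_3\ge\omega_3(2M-2).$$

For $K\ge6$, we get $L_n\ge\omega_3M$ in each case.

By (7), we have $|\hat f'|\le24D+2$ and $|\hat g'|\le12D+1$ on $\mathbb R$. We also have $\hat f'(s)\ge8D-14$ for $s\ge2D-3$. This controls the sign of $\partial_n^+\hat v_n$ on the segment.

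- If $n=1$, then $\xi_1>d$, so $\partial_1^+\hat v_1\le-40D+36D+3<0$.
- If $n=2$, then $\zeta_2\ge2M-3$, so $\partial_2^+\hat v_2\le-3(8D-14)+12D+1=43-12D<0$.

For each $n\le3$, formula (10) therefore gives

$$\partial_n^+\pi_n\le-\lambda^2M\big(\omega_3-O(d\lambda)\big)\le-\omega_3\lambda^2$$

along the segment. The segment has length $\lambda^2$ in the variable $x_n$, so the deviation gains at least $\omega_3\lambda^4$. For small $\lambda$, this exceeds the tolerance $O(\lambda^5)$. Hence $M\le D$, and the supports lie in $\Xi$.

Finally, we integrate (10) within $\Xi$. Using $L_3=\beta_3\zeta_3$ and $|\hat v_n-v_n|=O(d\lambda)$, we obtain

$$\pi_n\simeq\tfrac16K^n\lambda^3\big(v_n+O(d^2\lambda)\big)\quad\text{for }n=1,2,\qquad\pi_3\simeq\tfrac14\beta_3\lambda^4\big(v_3+O(d^3\lambda)\big).$$

A best response up to $O(\lambda^5)$ in $\Gamma$ is thus a best response up to $O(d^3\lambda)$ in $V$. ∎
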